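# Reinforcement Learning with Combinatorial Latent States from Entangled Partial Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning when a state with $n$ latent factors is seen only through high-dimensional views that mix these factors. Each factor evolves from at most $\kappa$ factors, each view depends on at most $w$ factors, and each factor can be decoded from at most $\ell$ views. The views may overlap arbitrarily, and no single view needs to reveal any factor. The learner is given a class of encoders for each view, but none of the dependency structure and no model of the observations. Earlier polynomial guarantees of this kind require disentangled observations, $w=\ell=1$. We prove that the problem is learnable for all fixed $\kappa,w,\ell$, and we determine the exponent up to an absolute additive constant. With $\gamma=\ell\max\{\kappa,w\}$, the dependence of the sample complexity on $n$ and the accuracy $\varepsilon$ lies between $n^{\gamma}/\varepsilon^2$ and $\tilde O(n^{\gamma+4}/\varepsilon^2)$. Removing any one of the three locality conditions makes it exponential.

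## 1 Introduction

Many control problems involve a large number of interacting parts, such as objects in a warehouse, junctions in a road network, or machines on a production line. The number of states is exponential in the number of parts, but each part reacts to only a few others. Factored Markov decision processes (MDPs) capture this structure. When their state is observed, they can be learned from polynomially many episodes (Kearns & Koller, 1999; Strehl et al., 2007; Osband & Van Roy, 2014; Rosenberg & Mansour, 2021). In practice, however, the agent receives images or other sensor readings. It needs a representation in order to explore, and it must explore in order to learn a representation.

The standard formulation assumes that the state can be decoded from the observation and supplies the learner with a class of candidate decoders (Du et al., 2019). Two results delimit what is known for exponentially large latent spaces. Misra et al. (2021) learn factored latent dynamics when the observation is *disentangled*, meaning that each of its parts is emitted by a single factor. Amortila et al. (2024) show that under arbitrary decodable observations, most latent models that are tractable when observed become intractable. Ordinary sensors fall between these cases. A camera sees several objects, two cameras see the same object, and some quantities can only be inferred by combining sensors. To our knowledge, the following question has remained open:

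> Can factored latent dynamics be learned from polynomially many episodes when the observations entangle the factors, and what does the entanglement cost?

We answer both parts. It suffices that entanglement be local in both directions: each view depends on few factors, and each factor can be read from few views. Our contributions are as follows.

1. We give an algorithm whose sample complexity scales as $n^{\gamma+4}/\varepsilon^2$, where $\gamma=\ell\max\{\kappa,w\}$ (Thm. 3.4). It needs no class of observation distributions, no reachability or margin condition, and no bound on the number of views that share a factor.
2. We prove a lower bound of order $n^{\gamma}/\varepsilon^2$ for every fixed $\kappa,w,\ell$ (Thm. 3.5). The same construction shows that none of the three locality conditions can be dropped.

These guarantees are statistical. The algorithm is not computationally efficient.

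## 2 Problem Formulation

The latent state is $s=(s_1,\dots,s_n)\in[q]^n$. The observation consists of views $x=(x_1,\dots,x_n)$, where $x_k$ lies in an arbitrary measurable space $\mathcal X_k$. Using the same $n$ for factors and views loses nothing, since either can be padded with constants. There are $A$ actions.

An episode starts at a fixed, known state $s_0$ with an empty observation $x_0$. At each step $h=1,\dots,H$, the agent chooses $a_h$, the state moves to $s_h$, and the agent observes $x_h$. A state is *reachable at step $h$* if it has positive probability at that step under some action sequence. For each view, the learner is given a finite class $\Phi_k$ of measurable encoders $\mathcal X_k\to[q]$. We write $|\Phi|=\max_k|\Phi_k|$.

**Assumption 2.1 (Locality).** For every step $h$:

(i) *Local dynamics.* Given the past and $a_h$, the new factors are independent, with
$$s_{h,i}\sim T_{h,i}\big(\cdot\mid s_{h-1,\mathrm{pa}_h(i)},a_h\big),\qquad |\mathrm{pa}_h(i)|\le\kappa .$$

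(ii) *Partial views.* Given the past and $s_h$, the views are independent, with
$$x_{h,k}\sim O_{h,k}\big(\cdot\mid s_{h,S_{h,k}}\big),\qquad |S_{h,k}|\le w .$$

(iii) *Local decodability.* There are encoders $\phi_{h,k}\in\Phi_k$, sets $U_{h,i}$ of at most $\ell$ views, and readouts $g_{h,i}:[q]^{U_{h,i}}\to[q]$ such that
$$\mathrm{dec}_h(x)_i:=g_{h,i}\big((\phi_{h,k}(x_k))_{k\in U_{h,i}}\big)$$
satisfies $\mathrm{dec}_h(x_h)=s_h$ almost surely for every reachable $s_h$.

Here $\kappa,w,\ell\ge1$ and $q\ge2$ are known, and we set $\mathrm{dec}_0(x_0)=s_0$. A *model* $M$ is a choice of all the kernels, index sets, encoders and readouts in Asm. 2.1. The true model $M^\star$ is unknown. The distributions $O_{h,k}$ are otherwise unrestricted.

A view is *labelled* if $|\Phi_k|=1$. The reward $r_h(x_h)\in[0,1]$ is a known function of the encodings of the labelled views. This covers the usual unknown factored rewards with observed components: represent each component by a Bernoulli factor and a labelled view that copies it.

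**Example 2.2.** Cameras are placed around a ring, with object $i$ between cameras $i$ and $i+1$. The object has a binary colour $u_i$ and a binary position, which determines which of the two cameras sees it. A lighting factor $\lambda$ makes its apparent colour $u_i\oplus\lambda$, and a light meter reports $\lambda$. Each image depends on two colours, two positions and the lighting, so $w=5$. Each colour can be read from two cameras and the meter, so $\ell=3$. No single view determines a colour, and $\lambda$ enters every view.

Condition (iii) uses one finite-valued encoder per view. Such encoders exist whenever the factors can be locally decoded at all.

**Proposition 2.3 (One Encoder per View).** Suppose that the $\mathcal X_k$ are countable and that (i) and (ii) hold. Suppose also that, on reachable states, each factor is almost surely a function of a fixed set of at most $\ell$ raw views. Then there are encoders with at most $2^{q^w}$ values, and readouts on the same sets of views, that decode the state as in (iii).

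After enlarging $q$, condition (iii) therefore amounts to local decodability together with realizability of these encoders.

For a model $M$, define its latent value functions on all of $[q]^n$ by $V_H^M=0$ and
$$V^M_{h-1}(s)=\max_a\ \mathbb E_M\big[r_h(x_h)+V^M_h(s_h)\mid s_{h-1}=s,\ a_h=a\big].$$
The policy $\pi_M$ plays a maximizing action for the decoded state $\mathrm{dec}^M_{h-1}(x_{h-1})$. Write $\mathrm{val}(\pi)$ for the expected total reward of $\pi$ in the true environment. By decodability, the optimal value is $V_0^{M^\star}(s_0)$. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of this optimum.

## 3 Learnability Theory

**High-Level Overview.** There are two obstacles. First, the observation distributions are too rich to estimate, and the likelihoods of different encoders cannot be compared directly, since a constant encoder predicts itself perfectly. We therefore compare models in pairs, on the joint output of their encoders (Defns. 3.1 and 3.2). Second, a model that fits the data must remain accurate under new policies, although the data cover a vanishing fraction of the states. We show that its prediction error is governed by a feature space of polynomial dimension, even when its encoders are wrong. This gives the upper bound (Thm. 3.4), which we then nearly match (Thm. 3.5). All proofs are in App. A.

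**Definition 3.1 (Joint Code).** For models $M,M'$ and a step $h$, the joint code of an observation $x$ is $c(x)=(c_1,\dots,c_n)$, where
$$c_k=\big(\phi^M_{h,k}(x_k),\ \phi^{M'}_{h,k}(x_k)\big)\in[q]^2 .$$
We write $W_k(\cdot\mid y)$ for the law of $c_k$ when $x_k\sim O^M_{h,k}(\cdot\mid y)$.

Both decoded states and the reward are functions of $c$, so we also write $\mathrm{dec}_h^M(c)$ and $r_h(c)$.

Let $N$ be the number of rounds and put $K=2nq^2N$. We round a distribution $p$ on at most $q^2$ outcomes to
$$\tilde p(y)=\frac{\lfloor Kp(y)\rfloor+1}{K+q^2}.$$

**Definition 3.2 (Score).** With $z'=\mathrm{dec}^M_h(c)$, and with all tables and index sets taken from $M$, let
$$Q_h^{M\mid M'}(c\mid z,a)=\prod_{i=1}^n\tilde T_{h,i}\big(z'_i\mid z_{\mathrm{pa}_h(i)},a\big)\ \prod_{k=1}^n\tilde W_k\big(c_k\mid z'_{S_{h,k}}\big). \tag{3.1}$$
The score of $M$ against $M'$ on a dataset $\mathcal D_h$ of transitions is
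$$L_h(M\mid M')=\sum_{(x,a,x')\in\mathcal D_h}\log Q_h^{M\mid M'}\big(c(x')\mid \mathrm{dec}^M_{h-1}(x),a\big).$$

> **Intuition.** Each model must predict its own representation and also explain whatever its rival extracts from the views. The scores $L_h(M\mid M')$ and $L_h(M'\mid M)$ concern the same code, up to swapping components, so they are comparable. In Example 2.2, a model that ignores the lighting must still account for it when its rival encodes it. Each comparison involves only small tables, however complicated the images are.

Set $\beta=1+2\Lambda+2\log(H/\delta)$, where
$$\Lambda=n\Big[3\log|\Phi|+(2\ell+\kappa+w)\log(n+1)+2q^\ell\log q+(Aq^{\kappa+1}+q^{w+2})\log(K+1)\Big].$$

**Definition 3.3 (Optimistic Pairwise Comparison).** Start with empty datasets. In each round $t=1,\dots,N$:

1. Let $\mathcal M_t$ be the set of models $M$ such that $L_h(M\mid M')\ge L_h(M'\mid M)-\beta$ for all steps $h$ and all models $M'$.
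2. Choose $M_t\in\mathcal M_t$ whose value $V_0^{M_t}(s_0)$ is within $1/N$ of the supremum over $\mathcal M_t$. If $\mathcal M_t$ is empty, choose any model.
3. For each $h$, run one episode that follows $\pi_{M_t}$ before step $h$ and chooses $a_h$ uniformly. Add $(x_{h-1},a_h,x_h)$ to $\mathcal D_h$.

Return the uniform mixture of $\pi_{M_1},\dots,\pi_{M_N}$.

**Theorem 3.4 (Learning from Entangled Views).** Let Asm. 2.1 hold, let $\varepsilon,\delta\in(0,1)$, and put $\gamma=\ell\max\{\kappa,w\}$. For a suitable $N$, the algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, using
$$HN=q^{O(\kappa w^2\ell)}\cdot\tilde O\!\left(\frac{n^{\gamma+4}\,H^5A^2\,\big(A+\log(|\Phi|/\delta)\big)}{\varepsilon^2}\right)$$
episodes. Here $\tilde O$ hides a fixed power of the logarithm of its argument.

> **Intuition.** Consider the Kullback–Leibler divergence between the true law of the next joint code and a candidate's prediction. It is a cross-entropy minus an entropy. The cross-entropy is a sum of local terms by (3.1). The entropy is also a sum of local terms, although overlapping views are dependent. Indeed, the code determines the true state, so its entropy is that of the independent factors plus that of the independent noise in the views. The divergence is thus a nonnegative sum of local terms. Such a quantity can be small on past data and large on new data only polynomially many times.

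**Discussion.** The bound does not depend on the sizes of the observation spaces. It also does not require the true factors to be identifiable, because any representation that survives all comparisons and is accurate under its own optimistic policy is sufficient. The next result shows that the exponent is essentially correct.

**Theorem 3.5 (Lower Bound).** Let $\kappa,w,\ell\ge1$, $\gamma=\ell\max\{\kappa,w\}$, $n\ge4\gamma$ and $0<\varepsilon\le1/12$. There is a family of models satisfying Asm. 2.1, with $q=A=2$, $|\Phi|=1$ and $H\le\gamma\log_2n+1$, with the following property. Any algorithm that returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every member needs a budget of at least
$$\frac{\max\{2,\ n/(4\gamma)\}^{\gamma}}{512\,\varepsilon^2}$$
episodes.

**Corollary 3.6 (Each Locality Condition Is Needed).** If any one of $\kappa,w,\ell$ is unrestricted, then $2^{\Omega(n)}$ episodes are necessary, even when the other two equal one.

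This follows by setting the unrestricted parameter to $\lfloor n/4\rfloor$.

**Discussion.** For fixed $\kappa,w,\ell$, the hard instances have two actions and logarithmic horizon. At these parameters the two theorems give $\Omega(n^\gamma/\varepsilon^2)$ and $\tilde O(n^{\gamma+4}/\varepsilon^2)$. The formula for $\gamma$ has a direct reading. A transition depends on $\kappa$ factors and a view on $w$ factors, and each of those factors may be spread over $\ell$ views. The learner may therefore have to try all combinations of $\ell\max\{\kappa,w\}$ views.

## 4 Related Work and Special Cases

Table 1 lists settings contained in Asm. 2.1.

| Setting | Special case | Exponentially many states | Unknown encoders | Entangled views |
|---|---|---|---|---|
| Factored MDPs of unknown structure (Strehl et al., 2007) | $x_k=s_k$ | ✓ | ✗ | ✗ |
| Block MDPs (Du et al., 2019) | one factor and one view, plus reward | ✗ | ✓ | ✗ |
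| Factored block MDPs (Misra et al., 2021), with the views given | $w=\ell=1$ | ✓ | ✓ | ✗ |
| This paper | any fixed $\kappa,w,\ell$ | ✓ | ✓ | ✓ |

*Table 1: Special cases of the model.*

**Factored Latent Dynamics.** The closest work is that of Misra et al. (2021), who assume disentangled emissions together with reachability and margin conditions. Their result has two features that ours lacks: it learns how the parts of an observation are grouped, and it is efficient given optimization and planning oracles. It does not cover $w>1$ or $\ell>1$. Ni et al. (2023) learn representations in factored Markov games, where the next local observations are conditionally independent given the current state and action. Overlapping views violate this condition. Rodriguez-Sanchez et al. (2026) learn controllable factors from pixels with a contrastive objective.

**General Latent Dynamics.** Amortila et al. (2024) prove a positive result under latent pushforward coverability. That coefficient is exponential here, already when $n$ random bits simply retain their values. Model-based guarantees (Sun et al., 2019; Liu et al., 2022) scale with the complexity of a class of observation-level models, which Asm. 2.1 does not bound.

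**Partial Views.** The model in which each view depends on its own subset of the latent variables and is processed by a single encoder appears in Yao et al. (2024). They study identifiability from static, noiseless, invertible views. Our views are noisy and need not be invertible, and the learner must collect its own data.

**Techniques.** Estimation by pairwise comparison goes back to Birgé (1983) and Yatracos (1985). The likelihood martingale in Lemma A.2 is standard (Zhang, 2006; Agarwal et al., 2020), and Liu et al. (2022) combine it with optimism. Lemma A.1 is a classical comparison of divergences (see Birgé & Massart, 1998). Lemma A.4 is an eluder argument (Russo & Van Roy, 2013; Liu et al., 2022). The ingredients specific to this paper are the comparison on joint codes and the error decomposition in Lemma A.3.

## 5 Discussion and Conclusion

Sample-efficient exploration of a combinatorial latent space does not require disentangled observations. Local dynamics, partial views and local decodability suffice, none of them can be dropped, and the exponent of $n$ is $\ell\max\{\kappa,w\}$ up to an additive constant of at most four.

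Several questions remain. We have not optimized that constant or the dependence on $H$, $A$ and $q$. We assume that the division of the observation into views is known and that their noise is independent. Finally, planning is intractable in general even for known factored MDPs (Littman, 1997), so the natural computational question is whether the same exponent can be achieved with planning and supervised-learning oracles.

## Appendix A: Proofs

### A.1 Notation

A sub-probability is completed to a probability by placing its missing mass on an extra outcome $\bot$. With this convention, define
$$D^2(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2=2-2\sum_y\sqrt{P(y)Q(y)} .$$
We write $\mathrm{Ent}$ for Shannon entropy, and set
$$\eta=\frac{q^2}{K+q^2},\qquad B_0=\log(K+q^2),\qquad B=2nB_0,\qquad b=2\beta(B+2).$$
Every rounded distribution satisfies
$$\textstyle\sum_y\tilde p(y)\le1,\qquad \tilde p\ge(1-\eta)p,\qquad \tilde p\ge e^{-B_0}. \tag{A.1}$$
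The choice of $K$ gives $2n\eta\le1/N$ and $(1-\eta)^{2nN}\ge e^{-1}$.

The product in (3.1), summed over *all* pairs $(z',c)$, is at most one. Keeping only the pairs with $z'=\mathrm{dec}^M_h(c)$ shows that $Q_h^{M\mid M'}(\cdot\mid z,a)$ is a sub-probability. It gives each code mass at least $e^{-B}$.

For a candidate $M$, let $P_h^M(\cdot\mid s,a)$ be the *true* law of the joint code of $(M,M^\star)$ at step $h$, given $s_{h-1}=s$ and $a_h=a$. The prediction error of $M$ is
$$\mathcal E_h^M(s,x,a)=\mathrm{KL}\Big(P_h^M(\cdot\mid s,a)\ \Big\|\ Q_h^{M\mid M^\star}\big(\cdot\mid\mathrm{dec}^M_{h-1}(x),a\big)\Big)\in[0,B].$$

We write $\mathbb E_{t,h}$ for expectation over a fresh episode that follows $\pi_{M_t}$ before step $h$ and chooses $a_h$ uniformly, with $(s,x,a)=(s_{h-1},x_{h-1},a_h)$. Under this law, $s$ is reachable and $a$ is independent of $(s,x)$. The algorithm uses observations only through finitely many finite-valued encoders, so its choices raise no measurability issues.

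### A.2 Proof for Thm. 3.4

After an elementary comparison of divergences, the argument has four steps.

1. The true model survives all comparisons, and every survivor has small error under past policies (Lemma A.2).
2. The error splits into linear and squared-linear functions of one fixed feature vector (Lemma A.3).
3. For such functions, small past error implies small cumulative error under new policies (Lemma A.4).
4. A model with small error under its own policy does not overstate that policy's value (Lemma A.5).

**Lemma A.1 (Divergences).** Let $P$ be a probability and $Q$ a sub-probability on a finite set, with $P\le e^{C}Q$ for some $C\ge0$. Then
$$\Big(\textstyle\sum_y(P(y)-Q(y))_+\Big)^2\le D^2(P,Q)\le\mathrm{KL}(P\|Q)\le(C+2)D^2(P,Q).$$

*Proof.* Complete $Q$. By Cauchy–Schwarz, $\sum(P-Q)_+=\frac12\sum|P-Q|\le D$. The inequality $-\log u\ge1-u$ gives
$$\mathrm{KL}(P\|Q)=-2\textstyle\sum P\log\sqrt{Q/P}\ge D^2 .$$
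Finally, $\mathrm{KL}(P\|Q)=\sum Q\,f(\sqrt{P/Q})$ for $f(u)=2u^2\log u-u^2+1$. We have $f(1)=f'(1)=0$ and $f''(u)=4\log u+4\le2C+4$ on $(0,e^{C/2}]$. Hence $f(u)\le(C+2)(u-1)^2$ on $[0,e^{C/2}]$. ∎

**Lemma A.2 (Surviving Models).** With probability at least $1-\delta$, for every round $t$ we have $M^\star\in\mathcal M_t$ and
$$\sum_{j<t}\mathbb E_{j,h}\big[\mathcal E_h^M\big]\le b\qquad\text{for all }M\in\mathcal M_t\text{ and all }h .$$

*Proof.* Fix $h$, and abbreviate the two distributions in $\mathcal E_h^M$ by $P$ and $Q$. As functions of the transition, they are determined by a finite description consisting of:

- the encoders of $M$ at steps $h-1$ and $h$, and those of its rival at step $h$;
- the readouts of $M$ at both steps, with their sets of views;
- the parent sets and view scopes of $M$ at step $h$;
- the rounded tables $\tilde T_{h,i}$ and $\tilde W_k$.

There are at most $(n+1)^r$ subsets of $[n]$ of size at most $r$, and each rounded entry takes at most $K+1$ values. The number of descriptions is therefore at most $e^\Lambda$.

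Fix one description, and let $\xi_j$ be $\sqrt{Q/P}$ evaluated at the transition collected for step $h$ in round $j$. Its conditional mean given the earlier rounds is
$$\bar\xi_j=1-\tfrac12\mathbb E_{j,h}D^2(P,Q)>0 .$$
Thus $\prod_{j<t}\xi_j/\bar\xi_j$ is a nonnegative martingale of mean one. Apply Ville's maximal inequality and take a union bound over descriptions and steps. With probability at least $1-\delta$, for all $t$, $h$ and $M$,
$$\sum_{j<t}\log\xi_j^2\le-\sum_{j<t}\mathbb E_{j,h}D^2(P,Q)+2\Lambda+2\log(H/\delta). \tag{A.2}$$

Let $W_k^\star$ be the true law of $c_k$ given the factors in view $k$. If $s$ is reachable, so is each possible successor $s'$. By Asm. 2.1(iii), only $s'=\mathrm{dec}^\star_h(c)$ can produce the code $c$. For this $s'$,
$$P(c\mid s,a)=\prod_iT^\star_{h,i}\big(s_i'\mid s_{\mathrm{pa}^\star_h(i)},a\big)\prod_kW_k^\star\big(c_k\mid s'_{S^\star_{h,k}}\big).$$
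Up to swapping the components of the code, this is $Q_h^{M^\star\mid M}(c\mid s,a)$ before rounding. Also, $\mathrm{dec}^\star_{h-1}(x)=s$ almost surely. By (A.1), each term of $L_h(M^\star\mid M)$ is thus at least $\log P+2n\log(1-\eta)$. Together with (A.2), this gives, in round $t$,
$$L_h(M\mid M^\star)-L_h(M^\star\mid M)\le\beta-\sum_{j<t}\mathbb E_{j,h}D^2(P,Q).$$

The right side is at most $\beta$ for every $M$, so $M^\star\in\mathcal M_t$. If $M\in\mathcal M_t$, the left side is at least $-\beta$, so the sum is at most $2\beta$. Lemma A.1 with $C=B$ finishes the proof. ∎

**Lemma A.3 (Structure of the Error).** For each $h$ there is a map $v(s,a)\in\{0,1\}^\Delta$, depending only on $M^\star$, with
$$\Delta=3A\,q^{\kappa w(w\ell+1)}(n+1)^{\gamma+1},$$
and with the following property. For every model $M$ there are functions
$$G=\langle\theta,v\rangle,\qquad F_i=\|\Theta_i^\top v\|^2\quad(i\in[n]),$$
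where $\|\theta\|$ and $\|\Theta_i\|_F$ are at most $R:=2B\sqrt\Delta$, such that $0\le G\le B$ and $F_i\le2$ on reachable states, and for every round $t$,
$$\mathbb E_{t,h}\Big[G+\sum_iF_i\Big]\le\mathbb E_{t,h}\big[\mathcal E_h^M\big]\le\mathbb E_{t,h}\Big[G+(B_0+2)\sum_iF_i\Big]. \tag{A.3}$$

*Proof.* Write $s'$ and $x'$ for the true state and observation at step $h$, and $c$ for the joint code of $x'$. Let $z=\mathrm{dec}_{h-1}^M(x)$ and $z'=\mathrm{dec}_h^M(c)$. Unstarred index sets and tables belong to $M$.

*The feature vector.* For a set $U$ of views, let
$$J^-(U)=\bigcup_{k\in U}S^\star_{h-1,k},\qquad J^+(U)=\bigcup_{k\in U}\ \bigcup_{i\in S^\star_{h,k}}\mathrm{pa}^\star_h(i).$$
All index sets at step $0$ are empty. The law of $x_U$ given $s$ depends only on $s_{J^-(U)}$. The law of $x'_U$ given $(s,a)$ depends only on $(s_{J^+(U)},a)$. Define
$$\mathcal J=\{J^+(U):|U|\le w\ell+1\}\ \cup\ \{J^-(U):|U|\le\kappa\ell\}\ \cup\ \{\mathrm{pa}_h^\star(i):i\in[n]\}.$$
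This family has at most $3(n+1)^{\gamma+1}$ members, each of size at most $\kappa w(w\ell+1)$. Let $v(s,a)$ list the indicators $\mathbf 1\{s_J=y,\ a=a'\}$ over all $J\in\mathcal J$, $y\in[q]^J$ and actions $a'$, padded with zeros to length $\Delta$.

Call a scalar or vector-valued function *local* if it depends only on $(s_J,a)$ for a single $J\in\mathcal J$. A local function of norm at most $C$ is linear in $v$, with coefficients of Frobenius norm at most $C\sqrt\Delta$.

*Splitting the error.* Fix a reachable $s$ and an action $a$. Let $p_i(\cdot\mid s,a)$ be the true law of $z_i'$. Adding and subtracting $\sum_i\mathrm{Ent}(p_i)$ in the definition of the error gives
$$\mathcal E_h^M(s,x,a)=G(s,a)+\sum_i\mathrm{KL}\Big(p_i(\cdot\mid s,a)\,\Big\|\,\tilde T_{h,i}(\cdot\mid z_{\mathrm{pa}_h(i)},a)\Big), \tag{A.4}$$
where, with all entropies and expectations conditional on this $(s,a)$,
$$G(s,a)=\sum_i\mathrm{Ent}(z_i')-\sum_k\mathbb E\log\tilde W_k\big(c_k\mid z'_{S_{h,k}}\big)-\mathrm{Ent}(c). \tag{A.5}$$
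Replacing each $\tilde T_{h,i}$ in (3.1) by $p_i$ yields another sub-probability $Q^\circ$, and $G=\mathrm{KL}(P_h^M\|Q^\circ)$. Thus every term on the right of (A.4) is nonnegative, and $0\le G\le B$.

*The function $G$ is linear.* The variable $z'_i$ is a function of at most $\ell$ views of $x'$, so $\mathrm{Ent}(z_i')$ is local. The pair $(c_k,z'_{S_{h,k}})$ is a function of at most $w\ell+1$ views, so each expectation in (A.5) is local.

For the last term of (A.5), note that $c$ determines $s'$ almost surely. The coordinates of $s'$ are independent, and the $c_k$ are independent given $s'$. Therefore
$$\mathrm{Ent}(c)=\mathrm{Ent}(s',c)=\sum_i\mathrm{Ent}(s_i')+\sum_k\mathbb E\,\mathrm{Ent}\big(W_k^\star(\cdot\mid s'_{S^\star_{h,k}})\big).$$
These summands are local, with $J=\mathrm{pa}^\star_h(i)$ and $J=J^+(\{k\})$ respectively. On reachable states, $G$ is thus a sum of $4n$ local functions, each bounded by $B_0$ in absolute value. This gives $G=\langle\theta,v\rangle$ with $\|\theta\|\le4nB_0\sqrt\Delta=R$.

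*The remaining terms are squared-linear.* Fix $i$, and consider the unit vectors
$$f=\sqrt{p_i(\cdot\mid s,a)},\qquad e=\sqrt{\tilde T_{h,i}(\cdot\mid z_{\mathrm{pa}_h(i)},a)}$$
in $\mathbb R^{q+1}$, where the last coordinate corresponds to $\bot$. By Lemma A.1, the $i$-th divergence in (A.4) lies between $\|f-e\|^2$ and $(B_0+2)\|f-e\|^2$.

The vector $f$ is local. The vector $e$ depends on $a$ and on a set $U$ of at most $\kappa\ell$ views of $x$. Since $a$ is independent of $(s,x)$, the law of $x$ given $(s,a)$ is the true emission law at $s$, whatever the round. Hence
$$\bar e=\mathbb E[e\mid s,a],\qquad \sigma=\sqrt{1-\|\bar e\|^2}$$
depend only on $(s_{J^-(U)},a)$ and do not depend on $t$. Define
$$F_i(s,a)=\mathbb E\big[\|f-e\|^2\mid s,a\big]=\|f-\bar e\|^2+\sigma^2=\big\|(f,0)-(\bar e,\sigma)\big\|^2 .$$
Both $(f,0)$ and $(\bar e,\sigma)$ are local unit vectors with nonnegative entries. So $F_i\le2$, and $F_i=\|\Theta_i^\top v\|^2$ with $\|\Theta_i\|_F\le2\sqrt\Delta\le R$. Taking expectations in (A.4) proves (A.3). ∎

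**Lemma A.4 (From Past to New Distributions).** Let $\mathbb E_1,\dots,\mathbb E_N$ be expectations over $v\in\{0,1\}^\Delta$, and let $b,R\ge1$. Suppose that $0\le F_t\le b$ almost surely under every $\mathbb E_j$, and that $\sum_{j<t}\mathbb E_jF_t\le b$ for every $t$. Suppose also that one of the following holds:

(a) $F_t=\langle\theta_t,v\rangle$ with $\|\theta_t\|\le R$, for all $t$;

(b) $F_t=\|\Theta_t^\top v\|^2$ with $\|\Theta_t\|_F\le R$, for all $t$.

Then
$$\sum_{t=1}^N\mathbb E_tF_t\le\Gamma:=1+6\Delta b\,\log(1+R^2N^3)\log(bN).$$

*Proof.* Fix $u\in[1/N,b]$. Process the rounds with $\mathbb E_tF_t>u$ in order, and distribute them among $\lceil b/u\rceil$ buckets. Place $t$ in a bucket whose current members $j$ satisfy $\sum_j\mathbb E_jF_t\le u$. Such a bucket exists because the sum over all earlier rounds is at most $b$.

In case (a), set $C_t=\mathbb E_t[v]\,\mathbb E_t[v]^\top$ and $Z_t=\theta_t/u$. In case (b), set $C_t=\mathbb E_t[vv^\top]$ and $Z_t=\Theta_t/\sqrt u$. In both cases $\operatorname{tr}C_t\le\Delta$ and $\|Z_t\|_F\le RN$. Summing over the earlier members $j$ of the bucket of $t$,
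$$\sum_j\operatorname{tr}(Z_t^\top C_jZ_t)\le1<\operatorname{tr}(Z_t^\top C_tZ_t).$$
In case (a), this uses the fact that nonnegative numbers with sum at most one have sum of squares at most one.

Let $\Sigma_t=(RN)^{-2}I+\sum_jC_j$, over the same $j$. Then $\operatorname{tr}(Z_t^\top\Sigma_tZ_t)\le2$, so $\Sigma_t^{-1/2}C_t\Sigma_t^{-1/2}$ has an eigenvalue greater than $1/2$. It follows that
$$\det(\Sigma_t+C_t)\ge\tfrac32\det\Sigma_t .$$
By the trace bound and the AM–GM inequality, the determinant grows by a factor of at most $(1+R^2N^3)^\Delta$ over a whole bucket. Each bucket therefore has at most $3\Delta\log(1+R^2N^3)$ members, and
$$\#\{t:\mathbb E_tF_t>u\}\le\frac{6\Delta b}{u}\log(1+R^2N^3).$$
Integrate this bound over $u\in[1/N,b]$. The range $u<1/N$ contributes at most one. ∎

**Lemma A.5 (Value Error).** For every model $M$,
$$V_0^M(s_0)-\mathrm{val}(\pi_M)\le H\sum_{h=1}^H\mathbb E^{\pi_M}\sqrt{\mathcal E_h^M(s_{h-1},x_{h-1},a_h)}+\frac{H^2}{N},$$
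where the expectation is taken in the true environment.

*Proof.* Fix $h$ and $(s,x)$. Let $z=\mathrm{dec}^M_{h-1}(x)$, and let $a$ be the action of $\pi_M$. Write $P$ and $Q$ for the two distributions in $\mathcal E^M_h(s,x,a)$.

Let $\mu(z',c)$ be the joint law of the next latent state and joint code under $M$, starting from $(z,a)$. Let $\tilde\mu$ be the same product with rounded tables. By (A.1), $\tilde\mu\ge(1-1/N)\mu$, and $\tilde\mu$ has mass at most one. So $\tilde\mu-(1-1/N)\mu$ is nonnegative and has mass at most $1/N$. Moreover, $Q(c)=\tilde\mu(\mathrm{dec}_h^M(c),c)$.

Put $Y(z',c)=H-r_h(c)-V_h^M(z')\in[0,H]$. Then
$$\sum_cQ(c)\,Y(\mathrm{dec}_h^M(c),c)\le\sum\tilde\mu\,Y\le\sum\mu\,Y+\frac HN=H-V^M_{h-1}(z)+\frac HN .$$
By Lemma A.1, replacing $Q$ by $P$ increases the left side by at most $H\sqrt{\mathcal E_h^M}$. Rearranging,
$$V_{h-1}^M(z)-\mathbb E_{c\sim P}\big[r_h(c)+V_h^M(\mathrm{dec}_h^M(c))\big]\le H\sqrt{\mathcal E_h^M(s,x,a)}+\frac HN .$$
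Take expectations under $\pi_M$ and sum over $h$. The value functions telescope. ∎

**Proof of Thm. 3.4.** Work on the event of Lemma A.2, and fix $h$. Let $G_t$ and $F_{i,t}$ be the functions that Lemma A.3 assigns to $M_t$. By Lemma A.2 and the left inequality in (A.3), each of these $n+1$ sequences satisfies the hypotheses of Lemma A.4. The right inequality in (A.3) then gives
$$\sum_{t=1}^N\mathbb E_{t,h}\big[\mathcal E_h^{M_t}\big]\le\big(1+n(B_0+2)\big)\Gamma. \tag{A.6}$$

Since $M^\star\in\mathcal M_t$, we have $V_0^{M^\star}(s_0)\le V_0^{M_t}(s_0)+1/N$. Since the error is nonnegative and the exploratory action is uniform,
$$\mathbb E^{\pi_{M_t}}\big[\mathcal E_h^{M_t}\big]\le A\,\mathbb E_{t,h}\big[\mathcal E_h^{M_t}\big].$$
Lemma A.5, Jensen's inequality and (A.6) now yield
$$V_0^{M^\star}(s_0)-\frac1N\sum_{t=1}^N\mathrm{val}(\pi_{M_t})\le\frac{H^2+1}{N}+H^2\sqrt{\frac{A\,(1+n(B_0+2))\,\Gamma}{N}} .$$

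Up to logarithms and a factor $q^{O(\kappa w^2\ell)}$, we have
$$\Delta\lesssim An^{\gamma+1},\qquad b\lesssim n^2\big(A+\log(|\Phi|/\delta)\big),\qquad \Gamma\lesssim\Delta b .$$
The suboptimality is therefore at most $\varepsilon$ for
$$N=q^{O(\kappa w^2\ell)}\cdot\tilde O\Big(n^{\gamma+4}H^4A^2\big(A+\log(|\Phi|/\delta)\big)/\varepsilon^2\Big).$$
Each round uses $H$ episodes. ∎

### A.3 Proof for Thm. 3.5

We first embed a secret action sequence in a model satisfying Asm. 2.1, and then bound the cost of finding it.

*Construction.* Let $p=\max\{\kappa,w\}$, so that $\gamma=p\ell$. Let $m$ be the largest integer with $\gamma2^m+\gamma+1\le n$. Since $n\ge4\gamma$, we have $m\ge1$. Maximality gives $\gamma2^{m+1}>n-\gamma-1\ge n/2$. Hence
$$2^m\ge\max\{2,\ n/(4\gamma)\}.$$

Actions, factors and views take values in $\{0,1\}$, and all encoders are the identity. All factors start at one, and $H=\gamma m+1$. Read the first $\gamma m$ actions as $\gamma$ consecutive words of $m$ bits. For each secret $\alpha=(\alpha_1,\dots,\alpha_\gamma)\in(\{0,1\}^m)^\gamma$, define a model with the following components.

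- *Switches.* For each $g\in[\gamma]$ and $u\in\{0,1\}^m$, the factor $(g,u)$ equals one as long as the bits played so far in word $g$ agree with $u$. Each switch has a view that copies it.
- *Flags.* For each $j\in[p]$, the factor $f_j$ equals one as long as the bits played so far in words $(j-1)\ell+1,\dots,j\ell$ agree with $\alpha$.
- *Reward.* One further view is constant until step $H$. At step $H$ it shows a Bernoulli variable with mean $\frac12+4\varepsilon\prod_jf_j$, and this bit is the only reward. If $p=w$, the view is emitted directly from the flags. Otherwise $p=\kappa$, and the bit is an additional factor whose parents are the flags and which the view copies.

Unused factors and views are constant. At most $\gamma2^m+p+1\le n$ of each are used.

Each switch and flag is updated from its own previous value and the current action. Each switch, and the reward factor if present, is decoded from its own view. On reachable states, $f_j$ is the product of the $\ell$ switches $(g,\alpha_g)$ with $(j-1)\ell<g\le j\ell$, so it is decoded from $\ell$ views. Thus Asm. 2.1 holds.

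*Information bound.* All observations other than the reward bit are deterministic functions of the actions and do not depend on $\alpha$. A policy therefore induces a distribution over the $Z=2^{\gamma m}$ action strings, and its value is $\frac12+4\varepsilon\Pr(\text{it plays }\alpha)$. It is $\varepsilon$-optimal only if this probability is at least $3/4$. Let $\Omega_\alpha$ be the event that the returned policy has this property. These events are disjoint.

Suppose that the algorithm has a budget of $E$ episodes. Let $\mathbb P_\alpha$ be the law of the interaction and the output under secret $\alpha$. Let $\mathbb P_0$ be the corresponding law when the reward is always a fair coin. Write $E_\alpha$ for the number of episodes that play $\alpha$. Since $64\varepsilon^2\le1/2$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)=-\tfrac12\log(1-64\varepsilon^2)\,\mathbb E_0[E_\alpha]\le64\varepsilon^2\,\mathbb E_0[E_\alpha].$$
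Pinsker's inequality, Jensen's inequality and $\sum_\alpha E_\alpha\le E$ imply
$$\frac34\le\frac1Z\sum_\alpha\mathbb P_\alpha(\Omega_\alpha)\le\frac1Z+\sqrt{\frac{32\varepsilon^2E}{Z}} .$$
As $Z\ge2$, we conclude that $E\ge Z/(512\varepsilon^2)$. ∎

### A.4 Proof for Prop. 2.3

Fix a step and omit its index. Encode each view by the set of factor values that can produce it:
$$\phi_k(x_k)=\{y\in[q]^{S_k}:O_k(x_k\mid y)>0\}.$$
This map takes at most $2^{q^w}$ values.

Suppose that factor $i$ is decoded by a function $d_i(x_{U_i})$ of the raw views. Let $s,\bar s$ be reachable states that emit $x,\bar x$ with positive probability. Assume that $\phi_k(x_k)=\phi_k(\bar x_k)$ for all $k\in U_i$. Then $O_k(x_k\mid\bar s_{S_k})>0$ for each such $k$. By conditional independence, $x_{U_i}$ has positive probability under $\bar s$. Hence
$$\bar s_i=d_i(x_{U_i})=s_i .$$
The encodings of the views in $U_i$ therefore determine $s_i$, which defines the readout $g_i$. ∎
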